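# Learning Forests by Exact MDL: The Cost of a Leaf and the Hardness of Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Suzuki extended the Chow and Liu algorithm so that it finds a forest of minimum description length, after dropping the terms that stay bounded as the number of examples grows. We ask what happens when those terms are kept, that is, when each forest is given its exact minimax (normalized maximum likelihood) code. For any fixed alphabet, a tree costs more than a path of the same size by an amount of the order of its number of leaves, up to an additive constant and uniformly in the number of examples. It follows that, unless P = NP, no polynomial-time algorithm always finds a forest on $R$ attributes within $\varepsilon R$ of the shortest description. Suzuki's algorithm always comes within $O(R)$, so it is optimal up to a constant factor. For binary attributes we also determine the cheapest and the most expensive forest with a given number of parameters, for any number $n\ge2$ of examples.

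## 1 INTRODUCTION

Our purpose is to decide whether forests can still be learned efficiently under the Minimum Description Length (MDL) principle when the description length is computed exactly.

Suppose that a database $D$ holds $n\ge2$ examples of $R$ attributes, each with values in $\{0,\dots,\alpha-1\}$. A forest $F$ on the attributes with $|F|$ edges is a model with $k(F)=Rd+|F|d^2$ parameters, where $d=\alpha-1$. Let $\hat P_F(D)$ be its maximized likelihood, and put

$$\mathcal H(D|F)=-\log \hat P_F(D)=n\sum_j \hat H_j-n\sum_{\{i,j\}\in F}\hat I_{ij}. \tag{1}$$

Here $\hat H_j$ and $\hat I_{ij}$ are the empirical entropies and mutual informations. Logarithms are natural, $\alpha\geq2$ is fixed, and all constants depend on $\alpha$ only.

Suzuki [1] gives every model a name of the same length, and then encodes $D$ by a code that is minimax for the model up to $O(1)$. Dropping the $O(1)$ terms leaves

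$$L_0(F)=\mathcal H(D|F)+\frac{k(F)}2\log n. \tag{2}$$

Up to a constant this is a sum over edges, so Kruskal's algorithm minimizes it, as in Chow and Liu [2].

The code that exactly minimizes the worst excess length over $\mathcal H(D|F)$ is Shtarkov's normalized maximum likelihood (NML) code [3]. Its length is

$$L(F)=\mathcal H(D|F)+\log Z_n(F),\qquad Z_n(F)=\sum_{D'}\hat P_F(D'), \tag{3}$$

where $D'$ runs over all databases of the same size. This worst-case counterpart of the expected redundancy used in [1] is now the standard form of MDL [4]. Unlike (2), its penalty depends on the shape of the forest. We ask how it depends on the shape, and whether (3) can still be minimized.

Wettig, Kontkanen and Myllymäki [5] and Mononen and Myllymäki [6] evaluate $Z_n(F)$ for a *given* forest in polynomial time. For structure search, (3) is usually replaced by a sum of local terms, such as factorized or quotient NML [7,8], and every such score can be optimized over forests in polynomial time [9]. The hardness results we know of change the model set: they allow two parents [10], allow polytrees [11], or allow only paths [12]. That the constant term depends on how interactions are arranged has been studied for spin models [13]. We know of no earlier result on minimizing (3) over forests, or on its extremal forests.

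Our main estimate is that, for a tree $T$ with $\ell(T)$ leaves and the path $P_R$ of the same size,

$$c\,\ell(T)-C\ \le\ \log Z_n(T)-\log Z_n(P_R)\ \le\ C\,\ell(T), \tag{4}$$

with $c,C>0$ independent of both $n$ and $R$. Exact MDL therefore favors spanning trees with few leaves. We deduce that selection is hard on the very model set of [1], and that the best additive error attainable in polynomial time is $\Theta(R)$.

We treat $Z_n(T)$ as a weighted count of graph homomorphisms, and borrow three ideas from that subject. They are the entropy bound of Csikvári and Lin [14], the extremality of stars due to Sidorenko [15,16], and Csikvári's tree shift [17] with the monotonicity criterion of Galvin et al. [18]. These do not suffice by themselves. For a general target graph the path need not be minimal [14], and the gain per leaf can be zero. Our target also grows with $n$. The new ingredients are the positivity, the uniform bounds and the monotonicity in Lemmas 1–4.

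## 2 DISCUSSION FOR A GENERAL ALPHABET

### 2.1 THE CODE LENGTH REPRESENTED BY AN OPERATOR

A *column* is a sequence $x\in\{0,\dots,d\}^n$, and its *type* $t=(t_0,\dots,t_d)$ lists how often each value occurs. For two columns, let $n_{ab}$ count the positions where $(x_i,y_i)=(a,b)$. With $0^0=1$, put

$$\hat P(x)=\prod_a\Big(\frac{t_a}n\Big)^{t_a},\qquad \hat P(x,y)=\prod_{a,b}\Big(\frac{n_{ab}}n\Big)^{n_{ab}},\qquad \hat P(y|x)=\frac{\hat P(x,y)}{\hat P(x)}.$$

Let $Z_n=\sum_x\hat P(x)$ and $\mu=\hat P/Z_n$. Inner products and norms refer to the probability measure $\mu$. Define

$$(Mf)(x)=\sum_y\hat P(y|x)f(y),\qquad u=M1.$$

For a rooted tree, $\hat P_T(D)$ has a factor $\hat P(x)$ for the root, and a factor $\hat P(y|x)$ for each parent column $x$ and child column $y$. Hence

$$Z_n(T)=Z_n\langle 1,f_T\rangle,\qquad f_T=\prod_i Mf_{T_i}, \tag{5}$$

where the $T_i$ are the subtrees at the children of the root. In particular, $Z_n(P_R)=Z_n\langle1,M^{R-1}1\rangle$. For a forest, $Z_n(F)$ is the product over its components.

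**Lemma 1** *The operator $M$ is self-adjoint and positive semidefinite. If $f>0$, the column $x_0$ is constant and the column $x$ is not, then $Mf(x)>Mf(x_0)$.*

*Proof.* Let $\tau$ be a uniformly random map from $\{1,\dots,n\}$ to itself. The event "$x\circ\tau=x$ and $y\circ\tau=y$" says that each position is sent to one carrying the same pair of values. Its probability is $\prod_i(n_{x_iy_i}/n)=\hat P(x,y)$. Therefore

$$Z_n\langle f,Mg\rangle=E_\tau[S_\tau(f)S_\tau(g)],\qquad S_\tau(f)=\sum_{x:\,x\circ\tau=x}f(x), \tag{6}$$

which gives the first claim. For the second, $\hat P(y|x)\ge\hat P(y)=\hat P(y|x_0)$, strictly when $y=x$. ∎

In particular, $u$ is not constant. All entries of $M$ are positive, so its largest eigenvalue $\lambda$ has a unique positive eigenfunction $\varphi$ with $\|\varphi\|_2=1$. Let $\pi$ be the probability measure $\varphi^2\mu$.

**Lemma 2** *There is $K>1$ such that, for all $n\ge2$ and $j\ge0$:*

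*(a) $Z_n/n^{d/2}$ and $\lambda/n^{\alpha d/2}$ lie in $[1/K,K]$;*

*(b) $\varphi\le K$ and $M^j1\le K\lambda^j$ pointwise;*

*(c) $K^{-2}\lambda^j\le\langle1,M^j1\rangle\le\lambda^j$.*

*Moreover, as $n\to\infty$, the law of $u/n^{\alpha d/2}$ under $\mu$ converges to a law without atoms.*

(The proof is in Appendix A.)

### 2.2 THE COST OF A LEAF

An inner node of a tree contributes roughly a factor $\lambda$ to $Z_n(T)$, whereas a leaf contributes a factor $u$. The next lemma says that the second is larger on average, by a margin independent of $n$.

**Lemma 3** *There is $c>0$ such that $\gamma_n:=E_\pi\log(u/\lambda)\ge c$ for all $n\ge2$.*

*Proof.* Every real function $f$ satisfies

$$\lambda\langle f,\varphi\rangle^2\le\langle f,Mf\rangle\le\langle u,f^2\rangle.$$

The first inequality holds because $M$ has no negative eigenvalue. The second follows from $2f(x)f(y)\le f(x)^2+f(y)^2$ and the symmetry of $\hat P(x,y)$. Taking $f=\varphi/u$ gives $\lambda(E_\pi u^{-1})^2\le E_\pi u^{-1}$. So $Y=\log(u/\lambda)$ satisfies $E_\pi e^{-Y}\le1$, and

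$$\gamma_n\ge E_\pi[\,Y+e^{-Y}-1\,]. \tag{7}$$

The integrand is positive unless $Y=0$. As $u$ is not constant, $\gamma_n>0$ for each $n$.

Suppose that $\gamma_n\to0$ along a sequence $n\to\infty$. By Lemma 2(a), we may assume $\lambda/n^{\alpha d/2}\to\lambda_*\in(0,\infty)$. By (7), $\pi(|Y|\le\eta)\to1$ for each $\eta>0$. Since $\pi\le K^2\mu$, we get $\liminf\mu(|Y|\le\eta)\ge K^{-2}$ for each $\eta>0$. The limit law in Lemma 2 then has an atom at $\lambda_*$, a contradiction. ∎

**Theorem 1** *There are $c,C>0$ such that, for all $n\ge2$, every tree on $R\ge3$ nodes satisfies (4), and every forest on $R$ nodes satisfies*

$$\Big|\log Z_n(F)-\frac{k(F)}2\log n\Big|\le CR. \tag{8}$$

*Proof.* Write $\ell=\ell(T)$. We show that

$$K^{-2}e^{\gamma_n\ell}\ \le\ \frac{Z_n(T)}{Z_n\lambda^{R-1}}\ \le\ K^{\ell-2}. \tag{9}$$

For the upper bound we use induction on $\ell$. The case $\ell=2$ is Lemma 2(c). Otherwise, take the path from a leaf to the nearest node of degree at least three, and let it have $j$ edges. Summing out its $j$ outer columns gives a factor $M^j1\le K\lambda^j$ and leaves a tree with $\ell-1$ leaves.

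For the lower bound we follow [14]. Delete all the leaves, and root the remaining tree $T^\circ$ at a node $\rho$. Let $q[j]$ denote the parent of $j$ in $T$. Then $Z_n(T)/Z_n$ is the sum, over the columns on $T^\circ$, of

$$W=\mu(x^{(\rho)})\prod_{j\in T^\circ,\,j\ne\rho}\hat P(x^{(j)}|x^{(q[j])})\prod_{j\text{ a leaf of }T}u(x^{(q[j])}).$$

Let $Q$ be the Markov law on $T^\circ$ with root law $\pi$ and transition probability $\hat P(y|x)\varphi(y)/(\lambda\varphi(x))$. This transition is reversible for $\pi$, so every column has law $\pi$. In particular, the terms $\log\varphi(x^{(q[j])})-\log\varphi(x^{(j)})$ have mean zero. Jensen's inequality gives

$$\log\sum W\ \ge\ E_Q\log\frac WQ=-2E_\pi\log\varphi+(R-\ell-1)\log\lambda+\ell\,E_\pi\log u.$$

The right side is at least $-2\log K+(R-1)\log\lambda+\gamma_n\ell$. This proves (9).

Now (4) follows from (9), Lemma 2(c) and Lemma 3. For (8), consider a component $T$ with $r\geq1$ nodes. It has $k(T)=d+(r-1)\alpha d$ parameters, and $Z_n(T)/(Z_n\lambda^{r-1})\in[K^{-2},K^r]$ by (9) or Lemma 2(c). Apply Lemma 2(a) and sum over the components. The constant $C=3\log K$ works in both statements. ∎

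The most expensive forest can be named exactly.

**Theorem 2** *Let $n\ge2$. Among forests with given numbers of nodes and edges, $Z_n(F)$ is maximized by one star together with isolated nodes, and by no other shape.*

*Proof.* For a tree on $r\ge3$ nodes we use the Markov chain proof of Sidorenko's inequality [15,16]. Draw the root column from $\nu=u\mu/\langle1,u\rangle$, and each child from $\hat P(y|x)/u(x)$. Every column has law $\nu$, and the numbers $\deg j-1$ sum to $r-2$. The inequality of arithmetic and geometric means gives

$$\frac{Z_n(T)}{Z_n}=\langle1,u\rangle\,E\prod_j u(x^{(j)})^{\deg j-1}\le\langle1,u\rangle E_\nu u^{r-2}=\langle1,u^{r-1}\rangle.$$

The last expression is the value for the star. The inequality is strict if $T$ has two inner nodes, because the joint law has full support and $u$ is not constant.

Finally, $\langle1,u^a\rangle\langle1,u^b\rangle<\langle1,u^{a+b}\rangle$ for $a,b\ge1$. So replacing two stars with $a$ and $b$ edges by one star and an isolated node increases $Z_n(F)$. ∎

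**Example 1** *Let $\alpha=2$ and $n=2$. On functions that only distinguish constant from nonconstant columns, $M$ acts as $\begin{pmatrix}2&1/2\\2&2\end{pmatrix}$. The path has $Z_2(P_R)=(3^{R+1}+1)/4$, while the star has the value $2(5/2)^{R-1}+4^{R-1}/2$. Table 1 shows the case $R=4$.*

Table 1: Forests with equal numbers of parameters in Example 1

| FOREST $F$ | $k(F)$ | $Z_2(F)$ |
|---|---|---|
| two disjoint edges | 6 | 49 |
| $P_3$ and an isolated node | 6 | 51.25 |
| path | 7 | 61 |
| star | 7 | 63.25 |

### 2.3 SELECTING A FOREST

We use the hardness of the traveling salesman problem with distances one and two on instances of optimum $R$. It follows from [19] and the PCP theorem; see [20].

**Fact 1** *There is $\delta>0$ with the following property, unless P = NP. No polynomial-time algorithm, given a Hamiltonian graph on $R$ nodes, always finds a cyclic ordering of the nodes with at most $\delta R$ nonadjacent consecutive pairs.*

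**Theorem 3** *For each $\alpha\ge2$ there are $\varepsilon,C>0$ such that:*

*(a) on every database, the algorithm of [1] outputs a forest $F$ with $L(F)\le\min L+2CR$;*

*(b) unless P = NP, no polynomial-time algorithm outputs on every database a forest $F$ with $L(F)\le\min L+\varepsilon R$.*

*Proof.* Part (a) follows from (8), since that algorithm minimizes $L_0$.

For (b) we encode a graph in the pairwise statistics, as Meek [12] did for path models. Let $G$ be a connected graph with $R\geq3$ nodes and $m$ edges. Give the nodes distinct labels $v_j\in\{0,1\}^h$, where $h=\lceil\log_2R\rceil$.

The *base block* has one example for each $(z_0,z)\in\mathbb Z_\alpha\times\mathbb Z_\alpha^h$, and attribute $j$ takes the value $z_0+v_j\cdot z \bmod\alpha$. Any two attributes are uniform and independent in this block. Indeed, $v_i-v_j$ has an entry $\pm1$, so their difference is uniform, and each attribute is uniform given $z$.

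For each edge $\{i,j\}$ of $G$ with $i<j$, take a copy of the base block and overwrite column $j$ by column $i$. Every pair other than $\{i,j\}$ remains uniform in that copy. Stack the $m$ copies and repeat the stack $N$ times, so that $n=Nm\alpha^{h+1}$.

In this database, $\hat I_{ij}=0$ if $\{i,j\}$ is not an edge. On an edge, the empirical law is uniform with weight $1-1/m$ and uniform on the diagonal with weight $1/m$. Its total variation distance from the uniform law is at least $1/(2m)$. By Pinsker's inequality, the common mutual information $I$ of the edges is at least $1/(2m^2)$. By (1),

$$L(F)=nR\log\alpha-nI\,|F\cap G|+\log Z_n(F). \tag{10}$$

By (8), the last term varies over forests by at most $R(\alpha^2\log n+2C)$. Choose $N$ so that

$$\frac n{2m^2}>R(\alpha^2\log n+2C+1).$$

This is possible with $n$ polynomial in $R$. Then every forest with $L(F)\le\min L+R$ is a spanning tree of $G$. Among such trees, $L$ differs only through $\log Z_n$.

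Now let $G$ be Hamiltonian, put $\varepsilon=\min\{1,c\delta/2\}$, and let $L(F)\le\min L+\varepsilon R$. Comparing $F$ with a Hamiltonian path and using (4) gives $c\,\ell(F)-C\le\varepsilon R$. Hence $\ell(F)\le\delta R$ once $R\ge2C/(c\delta)$, and smaller graphs can be solved by enumeration.

List the nodes of $F$ in depth-first preorder and read the list cyclically. Every node other than a leaf is followed by one of its children. So at most $\delta R$ consecutive pairs are nonadjacent in $G$, and Fact 1 applies. ∎

The difficulty is already present in the constant term of the expansion in $n$. Let $V(F)$ be the integral of the square root of the Fisher determinant over the parameter space. Rissanen's refinement [4] of (2) is

$$L_1(F)=\mathcal H(D|F)+\frac{k(F)}2\log\frac n{2\pi}+\log V(F),$$

where $2\pi$ is the numerical constant.

**Theorem 4** *Inequality (4) holds with $V$ in place of $Z_n$, and Theorem 3 holds with $L_1$ in place of $L$.*

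(The proof is in Appendix B.)

There is also an unconditional obstacle to local scores. When $G$ is complete, all pairs of attributes in our database have the same table of counts. Any score obtained by summing a fixed function of the child–parent tables gives the star and the path the same value. Their exact lengths differ by at least $c(R-1)-C$.

## 3 DISCUSSION FOR BINARY ATTRIBUTES

For $\alpha=2$ the path is exactly the cheapest tree. Call a function on columns *centered* if it is positive and is a nondecreasing function of $\min\{r,n-r\}$, where $r$ is the number of ones.

**Lemma 4** *If $\alpha=2$ and $f$ is centered, then $Mf$ is centered.*

(The proof is in Appendix C.)

**Theorem 5** *Let $\alpha=2$ and $n\ge2$. Among forests with given numbers of nodes and edges, $Z_n(F)$ is minimized by the union of paths whose sizes differ by at most one, and by no other shape. In particular, the path is the unique cheapest tree.*

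*Proof.* Products of centered functions are centered, so every $f_T$ in (5) is centered. We apply the tree shift as in [17,18].

A tree $T$ that is not a path has a node $v$ of degree at least three from which two paths hang, with $a\ge1$ and $b\ge1$ edges. To find it, root $T$ at a leaf and take a deepest node of degree at least three. Let $g$ be the function (5) of the rest of the tree, rooted at $v$, and put $f=M^b1$. Form $T'$ by moving the second path to the far end of the first. Then

$$\frac{Z_n(T)-Z_n(T')}{Z_n}=\langle fg,M^a1\rangle-\langle g,M^af\rangle=\frac12\sum_{x,y}\mu(x)M^a(x,y)\,[f(x)-f(y)][g(x)-g(y)].$$

Each term is nonnegative because $f$ and $g$ are centered. By Lemma 1, the terms with $y$ constant and $x$ nonconstant are positive. So every component of a minimizing forest is a path.

To compare lengths, write $a_j=\langle1,M^j1\rangle=\sum_i w_i\lambda_i^j$, with weights $w_i>0$ and distinct eigenvalues $\lambda_i\ge0$. One of these is $\lambda$.

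We claim that another one is positive. Otherwise $M(u-\lambda1)=0$, and (6) gives $S_\tau(u-\lambda1)=0$ for every $\tau$. A constant map $\tau$ shows that $u=\lambda$ on constant columns. By Lemma 1, $u>\lambda$ on all other columns, so the identity map gives a contradiction.

Thus $a_j$ is strictly log-convex, and $a_ia_j>a_{i+1}a_{j-1}$ whenever $j\ge i+2$. The path sizes in a minimizer therefore differ by at most one. ∎

**Theorem 6** *Given a binary database and a rational number $p$, it is NP-complete to decide whether some forest has NML probability $e^{-L(F)}\ge p$.*

*Proof.* The recursion (5), carried out on types, computes the rational number $e^{-L(F)}$ in polynomial time [5,6]. So the problem is in NP.

For hardness, build the database of Theorem 3 from a connected graph $G$. By (10) and Theorem 5, $G$ has a Hamiltonian path if and only if

$$\min L\le nR\log2-n(R-1)I+\log Z_n(P_R).$$

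The exponential of the right side is rational and computable in polynomial time, because $e^{nI}=\hat P(x,y)/(\hat P(x)\hat P(y))$ for the columns $x,y$ of any edge. ∎

## 4 Concluding Remarks

Keeping the bounded terms in the description length of a forest has three consequences:

- a tree pays for its leaves, at a rate bounded above and below independently of the number of examples;
- selection becomes hard, and Suzuki's algorithm attains the best order of error possible in polynomial time unless P = NP; and
- for a given number of parameters, a star is the most expensive forest, and for binary attributes nearly equal paths are the cheapest.

We leave two questions open:

1. For $\alpha\ge3$, we have proved that the path is the cheapest tree only up to the additive constant in (4). Is it exactly the cheapest? Our binary proof relies on types being totally ordered by their balance.
2. Does Theorem 3 hold for the code that exactly minimizes the worst *expected* redundancy at finite $n$?

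## Appendix A  Proof of Lemma 2

Put $\omega(m)=m^me^{-m}/m!$, with $\omega(0)=1$. By Stirling's formula, $\omega(m)\sim(2\pi m)^{-1/2}$. The sequences of length $m$ and type $t$ have total maximized likelihood

$$b(t)=\frac{\prod_a\omega(t_a)}{\omega(m)}=\Theta\Big(\prod_{a\ne a^*}(t_a+1)^{-1/2}\Big),$$

where $t_{a^*}\ge m/\alpha$ is a largest entry. Consequently,

$$b(t)=\Omega\big((m+1)^{-d/2}\big),\qquad\sum_{|t|=m}b(t)^{3/2}=O\big((m+1)^{d/4}\big). \tag{A.1}$$

We use two standard limits [3,21]. First, $Z_m\sim\kappa m^{d/2}$, where $\kappa=(2\pi)^{-d/2}\Gamma(1/2)^\alpha/\Gamma(\alpha/2)$. Second, under $b/Z_m$, the vector $t/m$ converges in law to a Dirichlet$(1/2,\dots,1/2)$ vector $p$. Both follow from Stirling's formula by Riemann sums, since for large $m$ the types with an entry below $\eta m$ contribute $O(\sqrt\eta\,m^{d/2})$.

If $f$ depends only on the type, so does $Mf$. Splitting $y$ according to the values of $x$ gives

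$$Mf(t)=\sum_{|s_0|=t_0}\cdots\sum_{|s_d|=t_d}b(s_0)\cdots b(s_d)\,f(s_0+\dots+s_d). \tag{A.2}$$

In particular $u(t)=\prod_aZ_{t_a}$, with $Z_0=1$. Hence, uniformly in $t$,

$$u(t)/n^{\alpha d/2}=\kappa^\alpha\prod_a(t_a/n)^{d/2}+o(1). \tag{A.3}$$

Under $\mu$ this converges in law to $\kappa^\alpha\prod_ap_a^{d/2}$, which is positive and has no atoms. This proves the last claim of the lemma. Since $E_\mu u\le\lambda\le\max u$, it also proves (a).

For (b), let $f\ge0$ depend only on the type. By (A.1), each type has $\mu$-probability $\Omega(n^{-d})$, so $\sum_tf(t)^3=O(n^d)\|f\|_3^3$. Fix $s_1,\dots,s_d$ in (A.2). By Hölder's inequality, the sum over $s_0$ of $b(s_0)f(s_0+\dots+s_d)$ is at most

$$\Big(\sum_{s_0}b(s_0)^{3/2}\Big)^{2/3}\Big(\sum_tf(t)^3\Big)^{1/3}=O(n^{d/6}\,n^{d/3})\|f\|_3.$$

The other $d$ sums contribute $Z_{t_1}\cdots Z_{t_d}=O(n^{d^2/2})$. The total power of $n$ is $\alpha d/2$. So, by (a), there is $K_0\ge1$ with

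$$\|Mf\|_\infty\le K_0\lambda\|f\|_3\le K_0\lambda\|f\|_\infty^{1/3}\|f\|_2^{2/3}. \tag{A.4}$$

By uniqueness, $\varphi$ is invariant under permutations of the positions, so it depends only on the type. Applying (A.4) to it gives $\|\varphi\|_\infty\le K_0^{3/2}$.

The functions $h_j=M^j1/\lambda^j$ have $\|h_j\|_2\le1$, so $\|h_{j+1}\|_\infty\le K_0\|h_j\|_\infty^{1/3}$. By induction, $\|h_j\|_\infty\le K_0^{3/2}$. This proves (b).

For (c), the upper bound is the operator norm. For the lower bound, $\langle1,\varphi\rangle\ge\|\varphi\|_2^2/\|\varphi\|_\infty\ge1/K$, and Lemma 1 gives $\langle1,M^j1\rangle\ge\lambda^j\langle1,\varphi\rangle^2$. ∎

## Appendix B  Proof of Theorem 4

We check that Rissanen's expansion holds on the whole parameter space, boundary included:

$$Z_n(F)\,(2\pi/n)^{k(F)/2}\to V(F). \tag{B.1}$$

Both sides are products over components, so consider a rooted tree $T$. Draw the root column from $\mu$ and each child from $\hat P(y|x)/u(x)$. Then

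$$Z_n(T)=Z_n\,E\prod_{j\ne\mathrm{root}}u(x^{(q[j])}).$$

Given a parent of type $t$, the child's subtypes $s_a$ in (A.2) are independent with laws $b/Z_{t_a}$. By induction from the root, all the counts $t_a$ tend to infinity in probability, and the $1+\alpha(R-1)$ empirical parameter vectors converge jointly to independent Dirichlet$(1/2,\dots,1/2)$ vectors. By (A.3) and boundedness,

$$\frac{Z_n(T)}{n^{k(T)/2}}\to\kappa^{1+\alpha(R-1)}\,E\prod_{j\ne\mathrm{root}}\prod_aP(X^{(q[j])}=a)^{d/2}, \tag{B.2}$$

where $P$ is the tree distribution with these random parameters.

The Fisher matrix is block diagonal. Each block is a $d\times d$ multinomial Fisher matrix, whose determinant is the reciprocal of the product of its $\alpha$ probabilities. The block for a nonroot node $j$ and parent value $a$ carries the extra scalar factor $P(X^{(q[j])}=a)$. So the right side of (B.2) is $(2\pi)^{-k(T)/2}V(T)$, which proves (B.1).

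The constants in (4) and (8) do not depend on $n$. Letting $n\to\infty$ shows that the penalty in $L_1$ satisfies both inequalities. The proof of Theorem 3 used no other property of the penalty. ∎

## Appendix C  Proof of Lemma 4

Put $\beta(i,j)=\omega(i)\omega(j)/\omega(i+j)$. Indexing types by the number of ones, (A.2) reads $Mf(r)=\sum_sA(r,s)f(s)$, where

$$A(r,s)=\sum_i\beta(i,r-i)\,\beta(s-i,n-r-s+i).$$

The sum is over those $i$ for which all arguments are nonnegative. It is unchanged by $r\mapsto n-r$ and by $s\mapsto n-s$.

Fix $r$ with $r+1\le n/2$, and let $\Delta(s)=A(r+1,s)-A(r,s)$. We prove:

(i) $\Delta(s)\le0$ if $s\le r$ or $s\ge n-r$;

(ii) $\Delta(s)\ge0$ if $r<s<n-r$;

(iii) $\sum_s\Delta(s)\ge0$.

For centered $f$, these give $\sum_s\Delta(s)f(s)\ge f(r)\sum_s\Delta(s)\ge0$, which is the lemma.

Extend $\omega$ continuously to $z\ge0$ by $\omega(z)=z^ze^{-z}/\Gamma(z+1)$. The integral formula for the trigamma function gives

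$$(\log\omega)''(z)=\int_0^\infty e^{-zt}\Big(1-\frac t{e^t-1}\Big)dt,$$

which is positive and decreasing. Hence $\beta$ is nonincreasing and log-convex in each argument separately.

*Proof of (i).* By symmetry, take $s\le r$. For real $z\in[s,n-s]$, the function

$$A(z,s)=\sum_{i=0}^s\beta(i,z-i)\,\beta(s-i,n-z-s+i)$$

is a sum of log-convex functions, so it is convex. It is symmetric about $n/2$, and is therefore nonincreasing on $[s,n/2]$.

*Proof of (ii).* For $i+j\le r+1$, put $B(i,j)=\beta(s-i,n-s-j)$. This is nondecreasing in $i$ and in $j$, and

$$A(r',s)=\sum_{i+j=r'}\beta(i,j)B(i,j)\qquad(r'=r,\ r+1).$$

The case $r=0$ is immediate, since $\beta(i,0)=\beta(0,j)=1$. For $r\ge1$, bound $A(r,s)$ using

$$B(i,j)\le\frac irB(i+1,j)+\frac jrB(i,j+1),$$

and compare coefficients with $A(r+1,s)$. The coefficients of $B(r+1,0)$ and $B(0,r+1)$ equal $1$ on both sides. For $i,j\ge1$ with $i+j=r+1$, we need

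$$\frac{i-1}r\beta(i-1,j)+\frac{j-1}r\beta(i,j-1)\le\beta(i,j). \tag{C.1}$$

Put $g(m)=m\,\omega(m)/\omega(m+1)$, so that $g(0)=0$ and $g(m)=e\,m(1+1/m)^{-m}$ for $m\geq1$. Then (C.1) is equivalent to $g(i-1)+g(j-1)\le g(r)$.

We have $m\le g(m)\le m+1/2$. The first inequality is $(1+1/m)^m\le e$. The second follows from

$$m\log\Big(1+\frac1m\Big)+\log\Big(1+\frac1{2m}\Big)\ge\frac{2m}{2m+1}+\frac1{2m+1}=1.$$

Thus $g(i-1)+g(j-1)\le i+j-1=r\le g(r)$.

*Proof of (iii).* We have $\sum_sA(r,s)=Z_rZ_{n-r}$, so it suffices to show that $Z_m$ is log-concave in $m$. Cauchy's identity [22] states that $\sum_i\binom mi i^i(m-i)^{m-i}=m!\sum_{i=0}^m m^i/i!$. It gives

$$Z_m=\sum_{i=0}^m\frac{m!}{(m-i)!\,m^i}=\int_0^\infty e^{-t}(1+t/m)^m\,dt.$$

The function $m\log(1+t/m)$ is jointly concave in $(m,t)$, being the perspective of $\log(1+t)$. Marginals of log-concave functions are log-concave [23], so the integral is log-concave in real $m>0$. It tends to $1=Z_0$ as $m\to0$. Hence $Z_{r+1}Z_{n-r-1}\ge Z_rZ_{n-r}$. ∎
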